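\documentclass[twocolumn,prx]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\begin{document}

\title{Barren Plateaus from Randomized Encodings: A Proof by One Sum of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum classifier can be shielded from gradient-based attacks by encoding its input with a random unitary. The main theorem of Gong, Yuan, Li, and Deng states that, for encoders drawn from a unitary $2$-design, the gradient of any adversarial variational circuit has zero mean and exponentially small variance. We give a short, self-contained proof with the same hypotheses and the same constant. In a basis adapted to the classifier, the gradient is a multiple of the imaginary part of one matrix entry. Its variance is then read off from a sum of squares whose value does not depend on the encoder. The proof needs no Haar integration formula, no representation theory, and no computation of cross terms. It also yields a sharp bound for tensor-product encoders. For these encoders, we show that the original structural assumption has to be placed on the generator after conjugation by the preceding gates.
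\end{abstract}
\maketitle

\section{Introduction}

Quantum classifiers, like classical ones, can be misled by small and deliberately chosen changes to their inputs \cite{Lu,Liu}. An attacker usually finds such changes by following the gradient of a loss function. Gong, Yuan, Li, and Deng \cite{Gong} proposed to remove this signal by applying a random unitary to the data and undoing it just before classification. Their main result, Theorem~1 of Ref.~\cite{Gong}, shows that encoders from a unitary $2$-design place the attacker on a barren plateau \cite{McClean}, whatever the classifier and the input. Ref.~\cite{Survey} surveys this and other defenses.

The theorem is a statement about second moments, and three routes to such statements are known. The first uses the formula for the two-copy Haar twirl. In Ref.~\cite{Gong}, the gradient is written as a commutator, squared, and integrated with this formula; Ref.~\cite{Holmes} has similar calculations. The formula itself comes from Schur--Weyl duality \cite{Zhang,Mele}, or from an elementary case analysis of the fourth moments of a Haar unitary \cite{HiaiPetz,Wilde}. The second route combines Schur's lemma with the irreducibility of the adjoint representation \cite{Ragone,Fontana,Alcantara}. The third, in the manner of Ref.~\cite{Dankert}, expands operators in Pauli strings, cancels the cross terms by a Pauli twirl, and equalizes the remaining terms by a Clifford twirl. Each route determines the whole covariance of a randomly rotated operator, which must then be contracted with the commutator of the input state and the observable.

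Here we show that a single number suffices. Since the input is pure, the gradient involves only one off-diagonal entry of the rotated operator. One symmetry and one sum of squares give a linear equation for its variance. The only property of the Haar measure that enters is its defining invariance.

Both ingredients have precedents. Foini and Kurchan \cite{Foini}, in their study of eigenstate thermalization, used rotational invariance to relate the distribution of off-diagonal entries to that of differences of diagonal entries. Fixing a moment by symmetry and a normalization is a classical device \cite{HiaiPetz}. The exact variance that we obtain is also known, and appears in Appendix~A of Ref.~\cite{Gong}. Our contribution is the proof: the reduction to one entry lets these two observations replace the integration altogether.

Section~\ref{sec:frame} fixes the model. Section~\ref{sec:bp} proves the main theorem and then turns to tensor-product encoders, whose details are in the appendices. Section~\ref{sec:end} concludes. The results of Ref.~\cite{Gong} on adversarial risk and error correction are independent of the main theorem and are not treated here.

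\section{Basic Concepts and Setting}\label{sec:frame}

Consider $n\geq1$ qubits, and let $d=2^n$. The input is a pure state $\rho=\ket{\psi}\bra{\psi}$. The classifier applies a unitary $V$ and measures a Hermitian operator $H$; we write $H_V=V^\dagger HV$. The attacker controls a variational circuit
\begin{equation}\label{eq:circuit}
U(\bm\theta)=\prod_{l}e^{-i\theta_lA_l}W_l,
\end{equation}
with arbitrary Hermitian generators $A_l$ and fixed unitaries $W_l$. The attack starts from parameters $\bm\theta_0$ with $U(\bm\theta_0)=I$.

An encoder $E$ acts before the attack, and $E^\dagger$ acts after it. The loss is therefore
\begin{equation}\label{eq:loss}
L(E;\bm\theta)=\bra{\psi}E^\dagger U(\bm\theta)^\dagger E\,H_V\,E^\dagger U(\bm\theta)E\ket{\psi},
\end{equation}
and the attacker sees the derivatives $g_l=\partial_{\theta_l}L(E;\bm\theta_0)$.

The encoder is drawn from a codebook $\{p_i,E_i\}$. The codebook is a \emph{unitary $2$-design} if, for $t=1,2$ and every operator $O$, the average of $E^{\otimes t}OE^{\dagger\otimes t}$ equals its Haar average. Equivalently, every product of $t$ entries of $E$ and $t$ entries of $E^\dagger$ has its Haar average. For a Haar-distributed $E$ and a fixed unitary $Q$, the matrices $EQ$ and $E$ have the same distribution.

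\section{Barren Plateaus from a Sum of Squares}\label{sec:bp}

We begin with global encoders. The following is Theorem~1 of Ref.~\cite{Gong}.

\begin{theorem}\label{thm:global}
If $E$ is drawn from a unitary $2$-design, then for every $l$,
\begin{equation}\label{eq:main}
\Ex[g_l]=0,\qquad \Var[g_l]\leq\frac{2\Tr(A_l^2)}{d^2-1}\Tr(\rho H_V^2).
\end{equation}
\end{theorem}

\begin{proof}
\emph{One entry.} Let $U_-$ be the product of the factors to the right of $e^{-i\theta_lA_l}$ in Eq.~\eqref{eq:circuit}, taken at $\bm\theta_0$. Since $U(\bm\theta_0)=I$, we have $\partial_{\theta_l}U(\bm\theta_0)=-iB_l$, where $B_l=U_-^\dagger A_lU_-$. Put $M=E^\dagger B_lE$. Choose an orthonormal basis $\ket1,\dots,\ket d$, independent of $E$, with
\[
\ket{\psi}=\ket1,\qquad H_V\ket{\psi}=h\ket1+\sigma\ket2,\qquad\sigma\geq0.
\]
Then $h$ is real and $h^2+\sigma^2=\Tr(\rho H_V^2)$. As $M_{11}$ is real, differentiating Eq.~\eqref{eq:loss} gives
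\begin{equation}\label{eq:entry}
g_l=-2\im\bra{\psi}MH_V\ket{\psi}=-2\sigma\im M_{12}.
\end{equation}
By the $2$-design property, we may average $g_l$ and $g_l^2$ with $E$ Haar distributed.

\emph{One distribution.} For each fixed unitary $Q$, the matrix $Q^\dagger MQ$ is now distributed as $M$. Hence, for Hermitian $P$, the distribution of $\Tr(PM)$ depends only on the eigenvalues of $P$. For $j\neq k$, the three Pauli matrices on the span of $\ket j,\ket k$, extended by zero, all have eigenvalues $1,-1,0,\dots,0$, and so do their negatives. Thus all the variables
\begin{equation}\label{eq:three}
\pm2\re M_{jk},\quad \pm2\im M_{jk},\quad \pm(M_{jj}-M_{kk})
\end{equation}
have the same distribution. Its mean is therefore zero. Call its variance $v$, so that $\Ex|M_{jk}|^2=v/2$.

\emph{One sum of squares.} Every Hermitian matrix satisfies
\[
d\Tr(M^2)-(\Tr M)^2=\sum_{j<k}\big[(M_{jj}-M_{kk})^2+2d|M_{jk}|^2\big],
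\]
by $\Tr(M^2)=\sum_{j,k}|M_{jk}|^2$ and Lagrange's identity $d\sum_jx_j^2-(\sum_jx_j)^2=\sum_{j<k}(x_j-x_k)^2$. The left side is not random, because $M$ is unitarily conjugate to $A_l$. Averaging gives
\begin{equation}\label{eq:v}
d\Tr(A_l^2)-(\Tr A_l)^2=\frac{d(d-1)}{2}\,(1+d)\,v.
\end{equation}
So $v\leq2\Tr(A_l^2)/(d^2-1)$. By Eq.~\eqref{eq:entry}, $g_l$ has mean zero and variance $\sigma^2v\leq\Tr(\rho H_V^2)\,v$.
\end{proof}

The proof accounts for the denominator $d^2-1$: the factor $d-1$ comes from counting pairs of basis vectors, and the factor $d+1$ from the contribution of each pair. Only the squares $h^2$ and $(\Tr A_l)^2$ were discarded. Keeping them gives the exact value
\begin{equation}\label{eq:exact}
\Var[g_l]=\frac{2\sigma^2}{d^2-1}\Big[\Tr(A_l^2)-\frac{(\Tr A_l)^2}{d}\Big],
\end{equation}
where $\sigma^2=\Tr(\rho H_V^2)-[\Tr(\rho H_V)]^2$. If $A_l$ and $H$ have operator norm at most one, the variance is at most $2d/(d^2-1)$. By Chebyshev's inequality, $|g_l|$ then exceeds $\tau>0$ with probability $O(2^{-n}/\tau^2)$.

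The same calculation handles encoders that act block by block. Split the $n=m\xi$ qubits into $\xi$ blocks, each of dimension $q=2^m$. Suppose that the generator $B_l=U_-^\dagger A_lU_-$ has the form
\begin{equation}\label{eq:decomp}
B_l=\sum_ac_a\bigotimes_{r=1}^{\xi}B_{l,a}^{(r)},
\end{equation}
where the $c_a$ are real and each $B_{l,a}^{(r)}$ is Hermitian and traceless, with $\Tr[(B_{l,a}^{(r)})^2]\leq q$.

\begin{theorem}\label{thm:local}
Let $E=\bigotimes_rE^{(r)}$, with the factors drawn independently from unitary $2$-designs on the blocks. If Eq.~\eqref{eq:decomp} holds, then $\Ex[g_l]=0$ and
\begin{equation}\label{eq:local}
\Var[g_l]\leq2\sigma^2\Big(\sum_a|c_a|\Big)^2\Big(\frac{q}{q^2-1}\Big)^{\xi}.
\end{equation}
\end{theorem}

The idea is that Eq.~\eqref{eq:v} bounds the covariance matrix of each rotated block, and the covariance matrices of independent blocks combine by a tensor product. Appendix~\ref{app:local} gives the complete proof.

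This is the counterpart of Theorem~2 of Ref.~\cite{Gong}, whose rate is $[(q+1)/(q^2-1)]^\xi$. The rate in Eq.~\eqref{eq:local} is smaller, is attained, and decays even for single-qubit blocks. The hypothesis differs in one respect: Ref.~\cite{Gong} assumes the decomposition for $A_l$, and then uses it for $B_l$ in the block integrals. The two assumptions agree when $U_-$ is a tensor product over the blocks. For general $U_-$, the assumption on $A_l$ alone does not imply any decay. Appendix~\ref{app:examples} gives a counterexample and an equality case. Theorem~\ref{thm:global} is unaffected, since it involves only the eigenvalues of the generator.

\section{Conclusions and Outlook}\label{sec:end}

We have proved the barren plateau theorem for $2$-design encoders, at full strength, from unitary invariance and one identity for Hermitian matrices. The argument gives the exact variance and leads to a sharp bound for block encoders.

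With block encoders, the protection depends on the generator after conjugation, and an attacker with entangling gates can concentrate that generator on one block. It would be useful to know whether an equally direct argument covers shallow encoders with overlapping blocks, where the variables in Eq.~\eqref{eq:three} need not share a variance.

\onecolumngrid
\appendix

\section{Derivation of the Bound for Block Encoders}\label{app:local}

We prove Theorem~\ref{thm:local}. Put $\lambda=q/(q^2-1)$. Equation~\eqref{eq:entry} holds for every encoder, and reads
\[
g_l=-\sigma\Tr(PM),\qquad P=i\ket1\bra2-i\ket2\bra1,\qquad\Tr(P^2)=2.
\]
By independence, we can replace the block designs by Haar measures one at a time without changing $\Ex[g_l]$ or $\Ex[g_l^2]$. The gradient is linear in $B_l$. By the triangle inequality for the norm $(\Ex[g^2])^{1/2}$, it is therefore enough to treat one term of Eq.~\eqref{eq:decomp}, with coefficient one. Then $M=\bigotimes_rN_r$, where the $N_r$ are independent Haar conjugates of traceless Hermitian matrices and $\Tr(N_r^2)\leq q$.

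Consider one block $N=N_r$. The argument for Eqs.~\eqref{eq:three} and \eqref{eq:v} applies in dimension $q$ and in any fixed orthonormal basis. So $N_{jj}-N_{kk}$ has mean zero and variance $v\leq2\lambda$ for $j\neq k$. Given a Hermitian $q\times q$ matrix $K$, work in its eigenbasis, and let $\kappa_j$ be its eigenvalues minus their mean. Since $\Tr N=0$ and $\sum_j\kappa_j=0$,
\[
\Tr(KN)=\sum_j\kappa_jN_{jj}=\sum_j\kappa_j(N_{jj}-N_{11}),\qquad
[\Tr(KN)]^2=-\frac12\sum_{j\neq k}\kappa_j\kappa_k(N_{jj}-N_{kk})^2.
\]
Averaging, and using $\sum_{j\neq k}\kappa_j\kappa_k=-\sum_j\kappa_j^2$, we get
\begin{equation}\label{eq:block}
\Ex[\Tr(KN)]=0,\qquad \Ex\big[(\Tr(KN))^2\big]=\frac v2\sum_j\kappa_j^2\leq\lambda\Tr(K^2).
\end{equation}

Let $x_r$ be the real coordinate vector of $N_r$ in a Hilbert--Schmidt orthonormal basis of Hermitian matrices. Equation~\eqref{eq:block} says that $\Ex[x_r]=0$ and that the eigenvalues of $\Ex[x_rx_r^{T}]$ lie in $[0,\lambda]$. In the product basis, $M$ has coordinate vector $x=\bigotimes_rx_r$. By independence, $\Ex[x]=0$, and $\Ex[xx^T]=\bigotimes_r\Ex[x_rx_r^T]$ has eigenvalues in $[0,\lambda^\xi]$. Hence $\Ex[g_l]=0$ and $\Ex[g_l^2]\leq\sigma^2\lambda^\xi\Tr(P^2)=2\sigma^2\lambda^\xi$, which proves the theorem.

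\section{Examples for Block Encoders}\label{app:examples}

Below, $X$ and $Z$ are the single-qubit Pauli matrices, kets refer to the computational basis, and the input is $\ket{0^n}$. As before, we may take the blocks of the encoder to be Haar distributed.

\emph{The bound is attained.} Take $U(\theta)=\exp(-i\theta Z^{\otimes n})$, $\theta_0=0$, and $H_V=X^{\otimes n}$. Then $\sigma=1$ and $g_1=-2\im z$, where $z=\prod_r\bra{0^m}N_r\ket{1^m}$. Each factor has mean square modulus $v/2=\lambda$, so $\Ex|z|^2=\lambda^\xi$. Conjugating $N_1$ by a diagonal unitary shows that $iz$ is distributed as $z$. Thus $\Var[g_1]=2\lambda^\xi$, which is equality in Eq.~\eqref{eq:local}.

\emph{A decomposition of $A_l$ is not enough.} Let $W$ be the product of the controlled-NOT gates from qubits $2,\dots,n$ onto qubit $1$. It replaces the first bit by the parity of all the bits, so $W^2=I$ and $WZ^{\otimes n}W=Z_1$. Take three layers with
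\[
A_1=A_2=A_3=Z^{\otimes n},\qquad W_1=W_3=W,\qquad W_2=I,\qquad\bm\theta_0=0,\qquad H_V=X_1.
\]
Then $U(\bm\theta_0)=I$, and every $A_l$ has the form of Eq.~\eqref{eq:decomp} with a single coefficient equal to one. However, $B_2=Z_1$, so $g_2$ involves only the first block. Equation~\eqref{eq:exact} in dimension $q$ gives $\Var[g_2]=2q/(q^2-1)$ for every $\xi$. For $m=2$ this is $8/15$, whereas Theorem~2 of Ref.~\cite{Gong}, read literally, would give $O(3^{-\xi})$. The mechanism is the familiar dependence of barren plateaus on locality \cite{Cerezo,Uvarov}.

\emph{Signs of the coefficients.} Ref.~\cite{Gong} assumes that $\sum_{a,a'}c_ac_{a'}$ is bounded. This equals our factor $(\sum_a|c_a|)^2$ once the signs are absorbed into the operators, so that all $c_a\geq0$. Without that convention the assumption is empty, because $T=\frac12T+(-\frac12)(-T)$ rewrites any product term $T$ with coefficients that sum to zero.

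\end{document}
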